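\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Om{\Omega}
\def\eps{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\boldm}{\boldsymbol{m}}

\title{On first-order network discretizations of unbalanced optimal transport for $\ell_p$ and other non-Euclidean ground norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the $\ell_1$ ground norm, the discrete Beckmann formulation of unbalanced optimal transport (UOT) is a minimum cost flow problem on a sparse local graph. For a strictly convex ground norm, no fixed periodic graph is even consistent. We prove that non-periodic graphs can be first-order accurate. For every $d\ge2$ and every norm on $\R^d$ with a quasisymmetric Bregman divergence, there is an unweighted graph on $\Z^d$ whose distance differs from the norm by a bounded amount. This covers all $\ell_p$ norms with $1<p<\infty$ and all smooth norms with a positively curved unit sphere. The resulting flow problem has unit edge costs and approximates UOT with error $O(h)$, for arbitrary measures and uniformly in the penalty parameter $\alpha$. For equal masses it reduces exactly to the balanced problem once $\alpha$ exceeds half the diameter plus $O(h)$. The proof rests on a compression step in which paths with well separated directions share their edges.
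\end{abstract}

\section{Introduction}

Optimal transport (OT) with a norm as ground cost can be written as a flow minimization problem, following Beckmann \cite{beckmann,santambrogio}. Unbalanced optimal transport (UOT) also allows mass to be created and destroyed at a price \cite{hanin,piccoli,chizat}. Let $F$ be a norm on $\R^d$, let $\Om=[0,L]^d$, and let $\rho=\rho_0-\rho_1$ be the difference of two finite measures on $\Om$. The model considered here is
\begin{equation}\label{eq:uot}
W^\alpha(\rho)=\min\Big\{\int_\Om F(\boldm)+\alpha|\eta|\ :\ \nabla\cdot\boldm=\rho+\eta\Big\},
\end{equation}
where $\boldm$ and $\eta$ are measures and the no-flux boundary condition is imposed. By Kantorovich--Rubinstein duality,
\begin{equation}\label{eq:dual}
W^\alpha(\rho)=\max\Big\{\int_\Om\varphi\,d\rho\ :\ |\varphi(x)-\varphi(x')|\le F(x-x'),\ |\varphi|\le\alpha\Big\}.
\end{equation}
The value $\alpha=\infty$ stands for OT, in which case $\rho(\Om)=0$ and $\eta=0$.

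Xiong, Li, Zhu and Zhang \cite{xiong} studied \eqref{eq:uot} for the norms $F=|\cdot|_p$, using the finite difference scheme of \cite{li}. They proved $\Gamma$-convergence to OT as $\alpha\to\infty$, and showed that the discrete UOT and OT problems coincide when $\alpha>dL/2$, for every mesh size $h$. The limit $h\to0$ is not treated there. For $p=1$ their scheme is a minimum cost flow problem on the grid and is exact for data on the grid \cite{ling}. For $1<p<\infty$ it is a nonlinear conic program. The usual way to recover a network is to widen the stencil. For $p=d=2$, a stencil of radius $r$ has a relative error of about $1/(8r^2)$ \cite{bassetti}, so first-order accuracy needs $r\gtrsim h^{-1/2}$.

We ask whether every $p$ admits a first-order network discretization with a bounded stencil. Testing with two Dirac masses shows what is needed: a graph $G$ whose distance satisfies
\begin{equation}\label{eq:additive}
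|d_G(x,x')-F(x-x')|\le C\qquad\text{for all }x,x'\in\Z^d.
\end{equation}
A periodic graph cannot work, because its limiting norm is polyhedral. Burago and Ivanov \cite{burago} obtained \eqref{eq:additive} for the Euclidean plane with real edge lengths. They asked which Riemannian or Finsler spaces can be approximated in this way, and left even $\R^3$ open. The version with unit edge lengths goes back to Erd\H{o}s; see \cite{pps} and \cite[Remark 1.2]{burago}. For the Euclidean plane, Pach, Pollack and Spencer \cite{pps} obtained arbitrarily small relative errors, and Cai et al.\ \cite{cai} obtained the error $O(|x-x'|^{8/9})$ on a weighted square grid. Pach and Tardos \cite{pach} treat unweighted graphs with an unbounded error term, and Benjamini \cite{benjamini} treats distances from fixed sources. All these constructions concern the Euclidean plane.

Our contributions are the following. First, we prove \eqref{eq:additive} with unit edge lengths, in every dimension, for every \emph{quasisymmetric} norm (Theorem \ref{thm:main}). No rotational symmetry or product structure is assumed, and the curvature of the unit sphere may vanish or blow up, as it does for $\ell_p$. Second, we deduce that the associated flow problem approximates \eqref{eq:uot} with error $O(h)$, uniformly in $\alpha\in(0,\infty]$. Third, we show that this discretization is asymptotic preserving in the sense of \cite{xiong}, and that its minimizers converge along any joint limit of $h$ and $\alpha$ (Theorem \ref{thm:uot}).

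The proof starts from a hierarchy of networks in which longer edges have more precise directions and are spaced further apart. Such hierarchies are familiar from butterfly algorithms \cite{candes} and from the highways of \cite{cai}. To make the errors of the levels summable, one has to let the density of the levels tend to infinity. The main new step compresses each level into the previous one. Paths with different directions travel on a common carrier most of the time and steer during a short time slot. Changing paths on a carrier could create shortcuts, and we exclude them by constructing dual potentials.

Section \ref{sc:background} collects the convex geometry and the balancing lemma that we need; their proofs are in Appendix \ref{apdx}. Section \ref{sc:graph} constructs the graph. Section \ref{sc:discrete} treats the discrete UOT problem.

\section{Background on quasisymmetric norms}\label{sc:background}

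\subsection{Notations and definitions}

\begin{definition}
Let $F$ be a strictly convex norm that is $C^1$ away from the origin. For unit vectors $x,x'$ put $\beta(x,x')=1-\nabla F(x)\cdot x'$. We call $F$ \emph{quasisymmetric} if there is a constant $A$ with $\beta(x,x')\le A\,\beta(x',x)$ for all unit vectors $x,x'$.
\end{definition}

Conditions of this kind are classical in Hilbert geometry \cite{benoist} and in the theory of Monge--Amp\`ere sections \cite{forzani,kovalev}. The condition holds whenever $\beta(x,x')$ is comparable to $|x-x'|^2$, in particular for a $C^2$ unit sphere with positive curvature.

\begin{proposition}\label{prop:lp}
The $\ell_p$ norm is quasisymmetric for every $1<p<\infty$.
\end{proposition}

From now on $F$ is quasisymmetric, $k=d-1\ge1$, and $C$ denotes constants that depend only on $F$. Write $x=(t,y)\in\R\times\R^k$ and call $t$ the time. Directions are written as $(1,v)$, and $V=[-1,1]^k$. Let $B^*$ be the dual unit ball, with elements $\xi=(\xi_0,\xi')$. For $v,v'\in\R^k$ define
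\[
f(v)=F(1,v),\qquad \xi_v=\nabla F(1,v),\qquad s_\xi(v)=f(v)-\xi\cdot(1,v)\ge0,\qquad D(v,v')=s_{\xi_v}(v').
\]
We also use pairs $Z=(y,w)\in\R^k\times\R$, consisting of a displacement and a cost. Put
\[
u_v=(v,f(v)),\qquad \br{Z}_\xi=w-\xi'\cdot y .
\]
The \emph{cap} of depth $\delta>0$ at $v$, and the norm it induces, are
\[
K(v,\delta)=\{\xi\in B^*: s_\xi(v)\le\delta\},\qquad \|Z\|_{v,\delta}=\max_{\xi\in K(v,\delta)}|\br{Z}_\xi| .
\]
Let $\omega(v,\delta)$ be the $k$-dimensional volume of the projection $\{\xi':\xi\in K(v,\delta)\}$.

\subsection{Useful results}

\begin{lemma}\label{lem:caps}
There are $\gamma\in(0,1)$ and $\delta_*>0$ such that the following hold for $v,v'\in V$, $\xi\in B^*$, $0<\delta\le\delta_*$ and $\mu\ge1$.
\begin{enumerate}[(a)]
\item $s_\xi(v')\le C(s_\xi(v)+D(v,v'))$ and $D(v,v')\le C(s_\xi(v)+s_\xi(v'))$. In particular $D(v,v')\le CD(v',v)$.
\item $\|Z\|_{v,\mu\delta}\le\min\{2\mu,C\mu^{1-\gamma}\}\,\|Z\|_{v,\delta}$.
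\item $\omega(v,\mu\delta)\le\mu^k\omega(v,\delta)$ and $\omega(v,\delta/\mu)\le C\mu^{-\gamma}\omega(v,\delta)$. The volume of the unit ball of $\|\cdot\|_{v,\delta}$ is within a factor $C$ of $1/\omega(v,\delta)$.
\item If $D(v,v')\le\mu\delta$, then $K(v',\delta)\subset K(v,C\mu\delta)$, $\|Z\|_{v',\delta}\le C\mu\|Z\|_{v,\delta}$ and $\|u_{v'}-u_v\|_{v,\delta}\le C\mu\delta$.
\end{enumerate}
\end{lemma}

The next lemma arranges the directions in a forest.

\begin{lemma}\label{lem:tree}
For every $R_2\ge1$ there is an integer $\chi$ such that the following holds for all sufficiently large $\lambda$ and all $\delta_0\le\delta_*$. Put $\delta_j=\delta_0\lambda^{-j}$. There is a rooted forest with finitely many nodes on each level $j\ge0$, whose nodes $Q$ carry directions $v_Q\in V$. With $\|\cdot\|_Q=\|\cdot\|_{v_Q,\delta_j}$, $\omega_Q=\omega(v_Q,\delta_j)$ and $u_Q=u_{v_Q}$, it has these properties.
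\begin{enumerate}[(i)]
\item For all $v\in V$ and $m\ge0$ there is a branch $Q_0,\dots,Q_m$ with $D(v_{Q_j},v)\le C\delta_j$.
\item A node $P$ of level $j$ has at most $C\lambda^k$ children, and each child $Q$ satisfies
\[
\|Z\|_Q\le C\|Z\|_P,\quad \|Z\|_P\le C\lambda^{1-\gamma}\|Z\|_Q,\quad \|u_Q-u_P\|_P\le C\delta_j,\quad \omega_Q\le C\lambda^{-\gamma}\omega_P .
\]
\item The children of $P$ have colors in $\{1,\dots,\chi\}$. The children of any one color satisfy $\sum_Q\omega_Q\le C\omega_P/\chi$, and for each $\xi\in B^*$ at most one of them has $s_\xi(v_Q)\le R_2\delta_{j+1}$.
\end{enumerate}
\end{lemma}

The last tool is a consequence of the Beck--Fiala theorem \cite{beck}.

\begin{lemma}\label{lem:bf}
Consider a family of finite subsets of a countable set, in which each element belongs to at most $b$ sets. If $M$ is a power of two, the elements can be given labels in $\{1,\dots,M\}$ so that each set $X$ of the family contains at most $|X|/M+2b$ elements of each label.
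\end{lemma}

\section{Approximation of norms by graphs}\label{sc:graph}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and let $F$ be a quasisymmetric norm on $\R^d$. There are an unweighted, undirected graph $G$ with vertex set $\Z^d$ and a constant $C$ such that \eqref{eq:additive} holds. In particular, this is true for $F=|\cdot|_p$ with $1<p<\infty$.
\end{theorem}

By \eqref{eq:additive}, adjacent vertices are a bounded distance apart, so $G$ has a bounded stencil.

\subsection{Problem descriptions}

We first construct directed networks with real weights. Two constants $6\le C_0\le C_1$, depending only on $F$, are fixed in Lemma \ref{lem:steer} and in \eqref{eq:Zbar}. The other parameters are chosen in the following order.
\begin{enumerate}[1.]
\item $S$ is a large power of two, depending only on $F$, and $R=C_1S$.
\item $R_1\ge1$ is so large that, for $v\in V$, $\ell>0$ and $\delta\le\delta_*$,
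\begin{equation}\label{eq:far}
\|Z\|_{v,\delta}\le(R+1)\ell\delta\ \text{ and }\ s_\xi(v)\ge R_1\delta\quad\Longrightarrow\quad|\br{Z}_\xi|\le\tfrac12\ell s_\xi(v).
\end{equation}
This is possible by Lemma \ref{lem:caps}(b) with $\mu=s_\xi(v)/\delta$. Put $R_2=2(R_1S+3)$ and take $\chi$ from Lemma \ref{lem:tree}.
\item $\eps=\eps_0/R_1$, where $\eps_0>0$ is small depending only on $F$.
\item $\lambda=2q$ is a power of two, large enough for Lemma \ref{lem:tree}, with $q\ge S^2$ and $\lambda^\gamma\ge\max\{R+1,\chi S\}$. The integer $J$ satisfies $2^J\ge4qR_1$.
\item A degree bound $\Delta$ and then a density bound $n$ are chosen large. Finally $\delta_0$ is chosen small.
\end{enumerate}
Constants $C_*$ may depend on the parameters in 1--4 and on $\Delta$, but not on $n$, $\delta_0$ or the level. The time step, the error and the tolerance of level $j$ are
\[
\ell_j=q^j/\delta_0,\qquad \sigma_j=\ell_j\delta_j=2^{-j},\qquad \tau_j=\eps\sigma_j .
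\]

Let $E=\R^k\times(\R/\Z)$. Its last coordinate records the fractional part of the cost, and will make the final weights integers. For a node $Q$, the \emph{$Q$-distance} on $E$ is the quotient distance of $\|\cdot\|_Q$. Let $\mathcal W$ be the set of words of length less than $J$ in the colors $1,\dots,\chi$, including the empty word $\emptyset$. Let
\[
\mathcal A=\{0\}\cup\big(\{1,\dots,\chi\}\times\{-,+,*\}\big).
\]

\begin{definition}
A \emph{network} for a node $Q$ of level $j$ is a countable directed multigraph $H_Q$ with the following data. Each vertex $z$ has a time $t(z)\in\ell_j\Z$, a state $X(z)=(y(z),g(z))\in E$ and a \emph{delay vector} $a(z)\in\R^{\mathcal W}$. Each edge $e=(z,z')$ satisfies $t(z')=t(z)+\ell_j$. It has a \emph{type} in $\mathcal A^J$ and an \emph{increment}
\[
I(e)=(y(z')-y(z),w(e))\in\R^k\times\R
\]
that represents $X(z')-X(z)$. We call $w(e)$ its weight and $X(z)+\theta I(e)\in E$ its $\theta$-point, for $0\le\theta\le1$.
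\end{definition}

The \emph{slack} of an edge is $s_\xi(e)=w(e)-\xi\cdot(\ell_j,y(z')-y(z))$. For every $v$,
\begin{equation}\label{eq:slack}
I(e)=\ell_ju_v+Z\quad\Longrightarrow\quad s_\xi(e)=\ell_js_\xi(v)+\br{Z}_\xi .
\end{equation}
We call $\xi\in B^*$ \emph{relevant} for $Q$ if $s_\xi(v_Q)\le R_1\delta_j$. The networks of level $j$ will satisfy the following conditions.
\begin{itemize}
\item[(N1)] Every edge has $\|I(e)-\ell_ju_Q\|_Q\le R\sigma_j$. Every vertex has an outgoing edge. In-degrees and out-degrees are at most $\Delta$.
\item[(N2)] $|a(z')-a(z)|_1\le S$ along each edge, and $\sum_{|\bc|=i}|a_{\bc}(z)|\le2^{-i}q$ for each $i$. Suppose two edges of level $j$, possibly in different networks, start at the same time and have types with the same first $i$ letters. Then the delay vectors of their tails agree on all words of length less than $i$, and so do those of their heads.
\item[(N3)] For every relevant $\xi$ there is a function $\psi(z)=\Lambda\cdot a(z)+r(z)$, with $|\Lambda|_\infty\le R_1\sigma_j$ and $|r|\le\sigma_j$, such that $s_\xi(e)\ge\psi(z')-\psi(z)$ on every edge $e=(z,z')$.
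\item[(N4)] Fix a starting time, a type and $\theta\in[0,1]$. At most $n$ such edges have their $\theta$-point in any given $Q$-ball of radius $\tau_j$.
\end{itemize}
Condition (N3) excludes shortcuts. For irrelevant $\xi$, all slacks are positive by (N1), \eqref{eq:far} and \eqref{eq:slack}. The potential $\psi$ may be much larger than $\sigma_j$, but its large part is determined by the type. This is what will allow vertices of equal type to be merged.

Fix a maximal $\tau_j$-separated set $Y_Q\subset E$ for the $Q$-distance. The network $H_Q$ will contain one vertex, called a \emph{port}, for each time in $\ell_j\Z$ and each state in $Y_Q$. The ports, and some further vertices specified below, are called \emph{gates}. All gates have delay vector $0$. Two gates at consecutive times are joined by a \emph{plain edge}, of type $(0,\dots,0)$, for every increment that represents the difference of their states and satisfies
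\begin{equation}\label{eq:plain}
\|I(e)-\ell_ju_Q\|_Q\le C_0\sigma_j,\qquad s_\xi(e)\ge2\sigma_j\quad\text{for all }\xi\in B^* .
\end{equation}

\begin{lemma}\label{lem:steer}
Let $v\in V$ satisfy $D(v_Q,v)\le C\delta_j$, with the constant of Lemma \ref{lem:tree}(i). Let $z,z'$ be gates with $t(z')-t(z)=i\ell_j$, $i\ge1$. Suppose that $X(z')-X(z)$ is represented by
\[
i\big(\ell_ju_v+(0,5\sigma_j)\big)+Z,\qquad\|Z\|_{v,\delta_j}\le i\sigma_j/4 .
\]
Then there is a path of plain edges from $z$ to $z'$ with total $\xi_v$-slack at most $6i\sigma_j$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:caps}(d), the norms $\|\cdot\|_Q$ and $\|\cdot\|_{v,\delta_j}$ agree up to a factor $C$. For small $\eps_0$, every point of $E$ is therefore within $\sigma_j/8$ of $Y_Q$ in the latter norm. Divide the displayed vector into $i$ equal steps and round the intermediate points to ports. Each increment becomes $\ell_ju_v+(0,5\sigma_j)+Z'$ with $\|Z'\|_{v,\delta_j}\le\sigma_j/2$. By \eqref{eq:slack} and Lemma \ref{lem:caps}(b), its $\xi$-slack is at least
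\[
\ell_js_\xi(v)+5\sigma_j-\max\{\sigma_j,\ell_js_\xi(v)\}\ge4\sigma_j,
\]
and its $\xi_v$-slack is at most $6\sigma_j$. The first condition of \eqref{eq:plain} follows from Lemma \ref{lem:caps}(d) if $C_0$ is large enough.
\end{proof}

Taking $v=v_Q$ and $i=1$ shows that every port has an outgoing edge.

\subsection{Existence of the networks}

\begin{proposition}\label{prop:exist}
For every $m$, the nodes of levels $0,\dots,m$ have networks that satisfy (N1)--(N4).
\end{proposition}

\begin{proof}
On level $m$, take only the ports and the plain edges. The conditions hold with $\psi=0$ when $\Delta$ and $n$ are large. Now suppose that level $j+1$ has been constructed. Let $P$ be a node of level $j$ and put $\tau=\tau_j=2\tau_{j+1}$. Partition $E$ into \emph{boxes} according to the nearest point of $Y_P$, called the center of the box.

To \emph{move} a vertex by $M\in\R^k\times\R$ means to add $M$ to its state and to the increments of its incoming edges, and to subtract $M$ from the increments of its outgoing edges.

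\medskip\noindent\emph{Step 1: spreading.} Let $Q$ be a child of $P$. We move each vertex of $H_Q$ by a vector of $Q$-norm at most $\tau$ so that the following holds. For each starting time, type and $\theta$, the number of edges with $\theta$-point in any $P$-ball of radius $\tau$ is at most
\begin{equation}\label{eq:spread}
Cn\,\omega_Q/\omega_P+C_* .
\end{equation}

Take a maximal subset of $\{\|Z\|_Q\le\tau\}$ that is $\tau$-separated for $\|\cdot\|_P$. Discard at most half of it to obtain a set $O$ whose cardinality is a power of two. Comparing volumes gives $\omega_P/(C\omega_Q)\le|O|\le C_*$.

Fix a maximal $\tau$-separated subset of $(\R^k\times\R,\|\cdot\|_P)$. Put two edges of $H_Q$ in the same \emph{class} if they have the same starting time and type, their tails lie in the same box, and their increments have the same nearest point in this subset. Classes are finite by (N4). Within a class, the $\theta$-points are within $P$-distance $4\tau$ of each other.

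Call a vertex even or odd according to the parity of $t(z)/\ell_{j+1}$. Each edge has one endpoint of each parity. For every class $\mathcal C$ and $1\le i\le\Delta$, consider the set of even vertices incident to at least $i$ edges of $\mathcal C$. A vertex lies in at most $2\Delta$ of these sets. Lemma \ref{lem:bf} assigns offsets in $O$ to the even vertices so that each offset occurs on at most $|\mathcal C|/|O|+4\Delta^2$ edges of $\mathcal C$. Refine the classes by this offset and repeat for the odd vertices. Each pair of offsets then occurs on at most $|\mathcal C|/|O|^2+8\Delta^2$ edges of $\mathcal C$. Move every vertex by its offset.

Fix a starting time, a type, $\theta$ and a $P$-ball of radius $\tau$. Consider the classes that have an edge whose new $\theta$-point lies in the ball. Since $\|\cdot\|_Q\le C\|\cdot\|_P$, the old $\theta$-points of all their edges lie in one $Q$-ball of radius $C\tau$. By (N4), these classes contain at most $Cn$ edges in total. By (N1) and Lemma \ref{lem:tree}(ii), there are at most $C_*$ such classes.

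A pair of offsets $(o,o')$ shifts a $\theta$-point by $(1-\theta)o+\theta o'$. Fix the class and the offset with the smaller coefficient. The other coefficient is at least $1/2$. If the $\theta$-point lands in the ball, the other offset therefore lies in one of at most $C$ balls of $P$-radius $C\tau$. Here we use that only $C$ lifts of the ball to $\R^k\times\R$ can be reached, because $\|(0,1)\|_Q=1\ge\tau$. Since $O$ is $\tau$-separated, at most $C|O|$ pairs contribute in each class. The number of edges is thus at most $Cn/|O|+C_*$, which proves \eqref{eq:spread}.

\medskip\noindent\emph{Step 2: merging.} Move each vertex further, to the center of its box. The bound \eqref{eq:spread} persists with larger constants. For small $\eps_0$, the total move $M(z)$ of a vertex $z\in H_Q$ satisfies
\begin{equation}\label{eq:move}
\|M(z)\|_Q\le C\tau\le\sigma_{j+1}/(4R_1).
\end{equation}
Give each vertex the type of one of its outgoing edges.

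Fix a time, a box, a color $c$ and a type $\kappa$. Consider the corresponding vertices in all children of color $c$. By \eqref{eq:spread} and Lemma \ref{lem:tree}, there are at most $Cn/\chi+C_*$ of them, and at most $C\lambda^{-\gamma}n+C_*$ come from any one child. List them child by child and deal them cyclically into groups. Since $\lambda^\gamma\ge\chi S$, it suffices to use
\begin{equation}\label{eq:groups}
Cn/(\chi S)+C_*
\end{equation}
groups to ensure that each group has at most $S/2$ members, all from different children.

Identify the members of each nonempty group. They have the same time, state, color and type, and by (N2) with $i=J$ they have the same delay vector. Call the resulting graph $\bar H$. Each edge $\bar e$ of $\bar H$ comes from some $H_Q$. By (N1) and \eqref{eq:move},
\begin{equation}\label{eq:moved}
\|I(\bar e)-\ell_{j+1}u_Q\|_Q\le(R+1)\sigma_{j+1}.
\end{equation}
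Write $I(\bar e)=\ell_{j+1}u_P+Z(\bar e)$. Lemma \ref{lem:tree}(ii) and $\lambda^\gamma\ge R+1$ give
\begin{equation}\label{eq:Zbar}
\|Z(\bar e)\|_P\le C\ell_{j+1}\delta_j+C\lambda^{1-\gamma}(R+1)\sigma_{j+1}\le C_1q\sigma_j .
\end{equation}

\medskip\noindent\emph{Step 3: carriers and connectors.} Let $q'=\lceil q/\eps\rceil$. Consider the following sets of edges of $\bar H$:
\begin{itemize}
\item the edges leaving a given vertex;
\item the edges entering a given vertex;
\item for each $\theta\in\{0,1/q',\dots,1\}$, the edges with given starting time, color and type whose $\theta$-point lies in a given box.
\end{itemize}
Each edge lies in $q'+3$ sets. Use Lemma \ref{lem:bf} to give each edge a \emph{slot} in $\{0,\dots,S-1\}$.

Replace a vertex $\bar z$ of $\bar H$, of time $t$ and color $c$, by a directed path called its \emph{carrier}. The vertices of the carrier have times $t+i\ell_j$ and states $X(\bar z)+i\ell_ju_P$, starting from $i=-q$. Its edges have increment $\ell_ju_P$. The vertex with $i=0$ is its \emph{midpoint}.

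Replace an edge $\bar e=(\bar z,\bar z')$ with slot $\nu$ by a \emph{connector}. This is a path of $q/S$ edges, each with increment
\[
\ell_ju_P+(S/q)Z(\bar e).
\]
It leaves the carrier of $\bar z$ at index $i=\nu q/S$ and joins the carrier of $\bar z'$ at index $i=(\nu+1)q/S-q$. Times and states match. The resulting path from midpoint to midpoint has total increment $I(\bar e)$. Each carrier ends where its last connector leaves.

At the vertex of index $i$ on the carrier, define a vector $\tilde a$, indexed by the words of length at most $J$, by
\[
\tilde a_\emptyset=i,\qquad\tilde a_{c\bc}=\tfrac12a_{\bc}(\bar z)\quad(\bc\in\mathcal W),
\]
with all other entries zero. Interpolate $\tilde a$ linearly along the connectors. The new delay vector $a$ is $\tilde a$ without the words of length $J$.

The type of a new edge begins with $(c,-)$ on a carrier before the midpoint, with $(c,+)$ on a carrier after the midpoint, and with $(c,*)$ on a connector. It continues with the first $J-1$ letters of the type of $\bar z$ or $\bar e$.

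Finally, add the ports of $P$. The gates are these ports and the midpoints of those carriers whose group contains a port of a child. These midpoints do have delay vector $0$. Add all plain edges. This defines $H_P$.

\medskip\noindent\emph{Step 4: (N1) and (N2).} The bound on increments follows from \eqref{eq:Zbar}, \eqref{eq:plain} and $R=C_1S$. Every vertex has an outgoing edge. By \eqref{eq:move}, a $P$-ball of radius $\tau$ contains at most $C\lambda^k$ gates of each time. Hence the number of plain edges at a vertex is bounded independently of $\Delta$ and $n$. A vertex of $\bar H$ has at most $S\Delta/2$ outgoing edges, of which at most $\Delta/2+2(q'+3)$ have the same slot. The same holds for incoming edges. So (N1) holds for large $\Delta$.

Along a carrier edge, $a$ changes by $1$. Along a connector edge, $a_\emptyset$ changes by $1-S$, and the other entries change by at most $S^2/(2q)\le1$ in total. The bounds on $\sum_{|\bc|=i}|a_\bc|$ follow from $|a_\emptyset|\le q$ and the factor $\frac12$.

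For the last part of (N2), an edge with first letter $0$ has $a=0$ at both ends. For any other edge, the starting time and the first letter determine the color, the time of $\bar z$ or $\bar e$, and the position along the carrier or connector, including the slot. They therefore determine $a_\emptyset$ at both ends. By (N2) on level $j+1$, the next $i-1$ letters determine the entries $a_{c\bc}$ with $|\bc|<i-1$. None of this depends on $P$.

\medskip\noindent\emph{Step 5: (N4).} Fix a starting time, a new type, $\theta$ and a $P$-ball of radius $\tau$. Plain edges contribute at most $C_*$. Any other new type comes from one color and from $|\mathcal A|=3\chi+1$ old types. Fix one of these old types.

All carriers move with the same velocity $u_P$. Those that meet the ball thus come from at most $C$ boxes, and their number is bounded as in \eqref{eq:groups}.

For connectors, the starting time and $\theta$ fix the slot and the fraction $\theta'$ of the connector already traversed. The point reached is the $\theta'$-point of $\bar e$, translated by a fixed multiple of $u_P$. Round $\theta'$ to a multiple $\theta''$ of $1/q'$. By \eqref{eq:Zbar}, the $\theta''$-point of $\bar e$ lies in a fixed $P$-ball of radius $C\tau$, hence in one of $C$ boxes. The set of Step 3 belonging to such a box has at most $Cn/\chi+C_*$ elements, by \eqref{eq:spread}. At most $Cn/(\chi S)+C_*$ of them have the given slot.

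Summing over the old types gives at most $C_2n/S+C_*$ edges, where $C_2$ depends only on $F$. Choosing $S\ge2C_2$ and $n\ge2C_*$ proves (N4).

\medskip\noindent\emph{Step 6: (N3).} Let $\xi$ be relevant for $P$. On the part of $\bar H$ of color $c$, we first find $\bar\psi=\Lambda^c\cdot a+\bar r$ with
\begin{equation}\label{eq:psibar}
|\Lambda^c|_\infty\le R_1\sigma_{j+1},\qquad|\bar r|\le\tfrac32\sigma_{j+1},\qquad s_\xi(\bar e)\ge\bar\psi(\bar z')-\bar\psi(\bar z).
\end{equation}
If $\xi$ is relevant for no child of color $c$, take $\bar\psi=0$. This works by \eqref{eq:moved}, \eqref{eq:far} and \eqref{eq:slack}.

Otherwise $\xi$ is relevant for exactly one child $Q$ of color $c$. Take $\Lambda^c$ and $r$ from (N3) for $H_Q$. If the group $\bar z$ contains a vertex $z$ of $H_Q$, which is then unique, put $\bar r(\bar z)=r(z)+\br{M(z)}_\xi$. Otherwise put $\bar r(\bar z)=0$. By \eqref{eq:move} and Lemma \ref{lem:caps}(b), $|\br{M(z)}_\xi|\le\sigma_{j+1}/2$.

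Moving the vertices changes the slack of an edge $(z,z')$ by $\br{M(z')}_\xi-\br{M(z)}_\xi$. So \eqref{eq:psibar} holds on the edges that come from $H_Q$. Any other child $Q'$ of color $c$ has $s_\xi(v_{Q'})>R_2\delta_{j+1}$. By \eqref{eq:moved}, \eqref{eq:far} and (N2), its edges satisfy
\[
s_\xi(\bar e)\ge\tfrac12R_2\sigma_{j+1}=(R_1S+3)\sigma_{j+1}\ge|\Lambda^c\cdot(a(\bar z')-a(\bar z))|+2\sup|\bar r| .
\]
This proves \eqref{eq:psibar}.

At the vertex of index $i$ on the carrier of $\bar z$, put $\psi=\bar\psi(\bar z)+i\ell_js_\xi(v_P)$. Interpolate linearly along connectors, and put $\psi=0$ on the ports. On carrier edges the inequality in (N3) is an equality. The total slack of a connector and the total increase of $\psi$ along it are
\[
s_\xi(\bar e)-(q-q/S)\ell_js_\xi(v_P)\qquad\text{and}\qquad\bar\psi(\bar z')-\bar\psi(\bar z)-(q-q/S)\ell_js_\xi(v_P).
\]
Both are divided equally among its edges, so the inequality holds there too. On gates $|\psi|\le\sigma_j$, so it holds on plain edges by \eqref{eq:plain}.

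Finally, put $\Lambda_\emptyset=\ell_js_\xi(v_P)$ and $\Lambda_{c\bc}=2\Lambda^c_{\bc}$. Then $|\Lambda|_\infty\le R_1\sigma_j$ and $|\psi-\Lambda\cdot\tilde a|\le\frac34\sigma_j$. Dropping the words of length $J$ changes $\Lambda\cdot\tilde a$ by at most $R_1\sigma_j2^{-J}q\le\frac14\sigma_j$. This proves (N3).
\end{proof}

\subsection{Distance estimates}

We now show that the networks contain almost optimal paths. Fix $v\in V$, a line $t\mapsto y_0+tv$, and a branch $Q_0,\dots,Q_m$ as in Lemma \ref{lem:tree}(i). Write $\|\cdot\|_j=\|\cdot\|_{v,\delta_j}$. A port $z$ of $H_{Q_j}$ is \emph{on track} if $X(z)$ is within $\|\cdot\|_j$-distance $\sigma_j/8$ of a point of the form $(y_0+t(z)v,g)$.

\begin{lemma}\label{lem:paths}
Let $z$ be an on-track port of $H_{Q_j}$, and let $t'\in\ell_j\Z$ satisfy $0\le t'-t(z)\le\ell_m$. There is a directed path from $z$ to an on-track port of time $t'$ with total $\xi_v$-slack at most $150\lambda\sigma_j$.
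\end{lemma}

\begin{proof}
We use descending induction on $j$. Let $X_0$ be the point over the line that is close to $X(z)$, and put $X_i=X_0+i(\ell_ju_v+(0,5\sigma_j))$. These points lie over the line as well.

Suppose $t'-t(z)=i\ell_j$ with $i\le12\lambda$, which is always the case for $j=m$. For $i=0$ there is nothing to prove. Otherwise take a port of time $t'$ within $\sigma_j/8$ of $X_i$ and apply Lemma \ref{lem:steer}.

In the remaining case, choose $t_1<t_2$ in $\ell_{j+1}\Z$ such that $i_1=(t_1-t(z))/\ell_j$ and $i_2=(t'-t_2)/\ell_j$ lie in $[5\lambda,6\lambda]$. Let $z_1$ be a port of $H_{Q_{j+1}}$ of time $t_1$ within $\|\cdot\|_{j+1}$-distance $\sigma_{j+1}/8$ of $X_{i_1}$. By induction, it is joined to an on-track port $z_2$ of time $t_2$ with slack at most $75\lambda\sigma_j$.

For small $\eps_0$, \eqref{eq:move} gives $\|M(z_1)\|_{j+1},\|M(z_2)\|_{j+1}\le\sigma_{j+1}/2$. The corresponding path in $H_{Q_j}$, between the midpoints of the two carriers, therefore has slack at most $(75\lambda+1)\sigma_j$. These midpoints are gates. By Lemma \ref{lem:caps}(b), the first is within $\|\cdot\|_j$-distance $2\lambda\sigma_{j+1}=\lambda\sigma_j$ of $X_{i_1}$, and the second is equally close to a point over the line.

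Since $\lambda+\frac18\le\frac54\lambda$, Lemma \ref{lem:steer} joins $z$ to the first midpoint, and the second midpoint to an on-track port of time $t'$. The total slack is at most $(36\lambda+75\lambda+1+36\lambda)\sigma_j\le150\lambda\sigma_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $m$ and a root $Q$. Put $x(z)=(t(z),y(z))$ and represent $g(z)$ in $[0,1)$. Then
\[
\tilde w(e)=w(e)-g(z')+g(z)
\]
is an integer for every edge $e=(z,z')$. Replacing $w$ by $\tilde w$ changes the weight of a directed path by less than $1$.

\emph{Lower bound.} Let $\xi\in B^*$ satisfy $\xi\cdot(1,v_Q)\ge0$. Take $\psi$ from (N3) if $\xi$ is relevant, and $\psi=0$ otherwise. Then $|\psi|\le2qR_1+1$, and $U=\xi\cdot x+\psi-g$ satisfies $U(z')-U(z)\le\tilde w(e)$ on every edge. Since $s_{-\xi}(v_Q)\ge f(v_Q)$, the covector $-\xi$ is irrelevant for small $\delta_0$. By \eqref{eq:far},
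\[
\tilde w(e)+U(z')-U(z)\ge s_{-\xi}(e)-4qR_1-4\ge\frac{f(v_Q)}{2\delta_0}-4qR_1-4 .
\]
We now fix $\delta_0$ so small that the right side is positive for all $v_Q\in V$. From here on, all constants depend only on $F$, and not on $m$.

The two inequalities show that $\tilde w(e)$ is a positive integer and that $|U(z')-U(z)|\le\tilde w(e)$. For any two vertices, we can choose the sign of a norming functional of $x(z')-x(z)$ so that $\xi\cdot(1,v_Q)\ge0$. Hence every \emph{undirected} path between two vertices $z,z'$ has weight at least $F(x(z')-x(z))-C$.

\emph{Upper bound.} Carry out the construction with each of the $d$ coordinates in the role of time. Let $H$ be the disjoint union of all the root networks, undirected and with weights $\tilde w$. By (N1) and (N4), its weights, its degrees, the lengths $|x(z')-x(z)|$ of its edges and the number of its vertices in a unit cube are bounded.

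Let $x,x'\in\R^d$ with $|x-x'|_\infty\le\ell_m-\ell_0$. In one of the charts, and after exchanging the two points if necessary, $x'-x$ is a nonnegative multiple of some $(1,v)$ with $v\in V$. Lemma \ref{lem:paths} with $j=0$ gives a path in $H$ with endpoints within $C$ of $x$ and $x'$, and with weight at most $F(x-x')+C$.

\emph{Passage to $\Z^d$.} For each $i\in\Z^d$ add a hub. Join it to the $2d$ neighboring hubs and to all vertices of $H$ in the cube $i+[0,1)^d$, by edges of a large constant integer weight. By the lower bound, a path between hubs $i$ and $i'$ that meets no other hub has weight at least $F(i-i')$. By the triangle inequality, the same holds for every path between them. By the upper bound, their distance is at most $F(i-i')+C$ if $|i-i'|_\infty\le\ell_m-\ell_0$.

Multiply all weights by an integer $T$ and subdivide every edge into unit edges. Assign each new vertex to the cube of an endpoint of its edge. Each cube then has at most $CT$ vertices. Since $d\ge2$, we can fix $T$ with $CT\le T^d$. Attach leaves to each hub until its cube has exactly $T^d$ vertices, and identify these with the points of $Ti+\{0,\dots,T-1\}^d$.

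Every vertex is within a bounded graph distance of the hub of its cube. We obtain a graph $G_m$ on $\Z^d$ with $d_{G_m}(x,x')\ge F(x-x')-C$ for all pairs. For each fixed pair, $d_{G_m}(x,x')\le F(x-x')+C$ once $m$ is large. The edges of all the $G_m$ have bounded length, so a subsequence stabilizes on each finite set. Both inequalities pass to the limit graph $G$.
\end{proof}

\begin{remark}
For $p=1$ and $p=\infty$ the standard lattice graphs are exact, so \eqref{eq:additive} holds for all $1\le p\le\infty$. Since the edges have unit length, Cartesian and strong products of graphs extend the theorem to $\ell_1$-sums and $\ell_\infty$-sums of these norms. One example is the norm whose unit ball is a round cylinder.
\end{remark}

\section{Uniform convergence in the discrete setting}\label{sc:discrete}

\subsection{Discretized problems}

Let $h=L/N$ and $\Om_h=\Om\cap h\Z^d$. Let $\rho_h$ be obtained from $\rho$ by sending each point to a nearest point of $\Om_h$. Fix $b>0$, and let $G_h$ be the graph induced by $hG$ on $[-b,L+b]^d$, with its edges oriented arbitrarily. The margin $b$ is there because shortest paths may leave $\Om$ slightly. The discrete problem is
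\begin{equation}\label{eq:duot}
W_h^\alpha(\rho)=\min\Big\{h\sum_e|m_e|+\alpha\sum_{x\in\Om_h}|\eta_h(x)|\ :\ \operatorname{div}m=\rho_h+\eta_h\Big\}.
\end{equation}
Here $\operatorname{div}m$ is the net outflow at a vertex, and $\eta_h$ is supported on $\Om_h$. A flow $m$ defines a vector measure $\boldm_h$, in which $m_e$ is carried along the segment $e$. We write $\|\rho\|$ for the total variation and $\operatorname{diam}_F$ for the diameter in the norm $F$.

\subsection{Convergence and the asymptotic preserving property}

\begin{theorem}\label{thm:uot}
Let $F$ be quasisymmetric. There are $C=C(F)$ and $h_0=h_0(F,L,b)>0$ such that the following hold for $h\le h_0$.
\begin{enumerate}[(i)]
\item $|W_h^\alpha(\rho)-W^\alpha(\rho)|\le Ch\|\rho\|$ for all $\rho$ and all $\alpha\in(0,\infty]$.
\item If $\rho(\Om)=0$ and $\alpha>\frac12\operatorname{diam}_F\Om+Ch$, every minimizer of \eqref{eq:duot} has $\eta_h=0$ and solves the discrete OT problem.
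\item If $h\to0$ and $\alpha_h\to\alpha\in(0,\infty]$, the minimizers $(\boldm_h,\eta_h)$ are bounded, and every weak limit point minimizes \eqref{eq:uot}.
\end{enumerate}
As before, $\alpha=\infty$ is allowed only when $\rho(\Om)=0$.
\end{theorem}

\begin{proof}
Let $d_h$ be the distance in $hG$ with edges of length $h$. By Theorem \ref{thm:main}, $|d_h(x,x')-F(x-x')|\le Ch$. A vertex $z$ at arclength $l$ on a shortest path from $x\in\Om_h$ to $x'\in\Om_h$ therefore satisfies
\[
F(z-x)=l+O(h),\qquad F(x'-z)=F(x'-x)-l+O(h).
\]
By strict convexity and compactness, these paths are uniformly close to their chords as $h\to0$, as parametrized curves. In particular, they lie in $G_h$ for $h\le h_0$.

(i) By linear programming duality and Lipschitz extension, $W_h^\alpha(\rho)$ is the maximum of $\sum\varphi\rho_h$ over the functions $\varphi:\Om_h\to[-\alpha,\alpha]$ that are $1$-Lipschitz for $d_h$. By \eqref{eq:dual}, $W^\alpha(\rho_h)$ is the same maximum with $F$ in place of $d_h$. Let $\varphi$ be admissible for one of the two distances, and call the other one $d'$. Then
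\[
\tilde\varphi(x)=\min_{x'\in\Om_h}\big(\varphi(x')+d'(x,x')\big)
\]
is admissible for $d'$ and satisfies $\varphi-Ch\le\tilde\varphi\le\varphi$. So the two maxima differ by at most $Ch\|\rho\|$. Also $|W^\alpha(\rho_h)-W^\alpha(\rho)|\le Ch\|\rho\|$ by \eqref{eq:dual}.

(ii) Add a constant to an optimal potential $\varphi$ for $W_h^\infty(\rho)$, so that $|\varphi|\le\alpha':=\frac12\operatorname{diam}_F\Om+Ch$ on $\Om_h$. The cost of any feasible pair is at least
\[
\sum\varphi\,(\rho_h+\eta_h)+\alpha\|\eta_h\|\ge W_h^\infty(\rho)+(\alpha-\alpha')\|\eta_h\| .
\]
Since $W_h^\alpha\le W_h^\infty$, a minimizer has $\eta_h=0$.

(iii) Comparison with the zero flow gives $\|\eta_h\|\le\|\rho\|$. An optimal flow is a sum of flows along shortest paths between points of $\Om_h$, of total amount at most $\|\rho\|$. Hence $\boldm_h$ is bounded. Replacing the paths by their chords gives a measure $\tilde\boldm_h$ on $\Om$ with
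\[
\nabla\cdot\tilde\boldm_h=\rho_h+\eta_h,\qquad\int F(\tilde\boldm_h)\le h\sum_e|m_e|+Ch\|\rho\| .
\]
The paths have bounded lengths and are uniformly close to their chords, so $\boldm_h-\tilde\boldm_h\to0$ weakly. Every limit point is thus feasible for \eqref{eq:uot}; for $\alpha=\infty$ this uses (ii). By lower semicontinuity and (i), its cost is at most $\limsup W^{\alpha_h}(\rho)\le W^\alpha(\rho)$.
\end{proof}

\begin{remark}
Two Dirac masses at distance $h/3$ that are sent to the same grid point show that the order in (i) is optimal. Two Dirac masses that realize the diameter show that the threshold in (ii) is optimal up to $O(h)$.

With one additional vertex, \eqref{eq:duot} is a minimum cost flow problem with $O(h^{-d})$ arcs. The graph does not depend on $\rho$ or $\alpha$. Once it is given, the algorithm of \cite{chen} solves the problem in time $h^{-d-o(1)}$, provided that the masses and $\alpha/h$ are polynomially bounded integers.
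\end{remark}

\section{Conclusions}

We have shown that every quasisymmetric norm, and in particular every $\ell_p$ norm with $1<p<\infty$, is within a bounded additive error of an unweighted graph distance on $\Z^d$. This gives network discretizations of UOT that are first-order accurate, uniformly in the penalty parameter, and asymptotic preserving. The constants in the construction are very large, so this is an existence result, and we report no numerical experiments. The proof uses quasisymmetry to control the overlap of the caps. We do not know whether \eqref{eq:additive} can be achieved for every norm.

\appendix
\section{Proofs of the background results}\label{apdx}

\begin{proof}[Proof of Proposition \ref{prop:lp}]
Let $B(a,b)=|b|^p-|a|^p-p|a|^{p-1}\operatorname{sign}(a)(b-a)$. For unit vectors, $p\,\beta(x,x')=\sum_iB(x_i,x_i')$. The function $B$ is continuous, $p$-homogeneous and positive off the diagonal. The ratio $B(a,b)/B(b,a)$ tends to $1$ at every nonzero diagonal point, because $|\cdot|^p$ has a continuous positive second derivative there. The ratio is therefore bounded on the unit circle, and by homogeneity everywhere. Summing over $i$ proves the claim.
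\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:caps}]
On $V'=[-3,3]^k$ we have $D(v,v')\le A'D(v',v)$, with $A'=A\max_{V'}f/\min_{V'}f\ge1$. For $v\in V$ and $y\in\R^k$, put $\phi(t)=D(v,v+ty)$. This function is convex, with $\phi(0)=\phi'(0)=0$, and
\begin{equation}\label{eq:id}
s_\xi(v+ty)=s_\xi(v)+\phi(t)-t(\xi'-\xi_v')\cdot y .
\end{equation}
Since $D(v+ty,v)=t\phi'(t)-\phi(t)$, we have
\begin{equation}\label{eq:ode}
(1+1/A')\phi(t)\le t\phi'(t)\le(1+A')\phi(t)\qquad\text{as long as }v+ty\in V'.
\end{equation}

(a) Take $y=v'-v$, so that $v\pm y\in V'$, and let $r=1/(2A')$. By convexity and \eqref{eq:ode},
\[
\phi(-r)/r\le D(v-ry,v+y)\le A'D(v+y,v-ry)\le A'\big(\phi(-r)+2(1+A')\phi(1)\big).
\]
Hence $\phi(-r)\le C\phi(1)$, and \eqref{eq:ode} gives $\phi(-1)\le C\phi(1)$. By \eqref{eq:id},
\begin{equation}\label{eq:mid}
s_\xi(v+y)+s_\xi(v-y)=2s_\xi(v)+\phi(1)+\phi(-1),
\end{equation}
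which proves the first inequality. Applied at the midpoint $\bar v$ of $v$ and $v'$, \eqref{eq:mid} gives $D(\bar v,v)+D(\bar v,v')\le s_\xi(v)+s_\xi(v')$. The first inequality with $\xi=\xi_v$ gives $D(v,v')\le C(D(v,\bar v)+D(\bar v,v'))$. Together with quasisymmetry, these prove the second inequality.

(b), (c) By convexity of $B^*$,
\begin{equation}\label{eq:dilate}
K(v,\mu\delta)-\xi_v\subset\mu\,(K(v,\delta)-\xi_v).
\end{equation}
This gives the factors $2\mu$ and $\mu^k$. Put $|y|_\delta=\max\{|(\xi'-\xi_v')\cdot y|:\xi\in K(v,\delta)\}$. Then $\|(y,w)\|_{v,\delta}$ is within a factor $2$ of $\max\{|y|_\delta,|w-\xi_v'\cdot y|\}$. The unit ball of $|\cdot|_\delta$ is the polar of the symmetric convex hull of the projected cap, translated by $-\xi_v'$. By John's theorem its volume is comparable to $1/\omega(v,\delta)$. This proves the statement on volumes.

By strict convexity, we can choose $\delta_*$ so that $v\in V$ and $D(v,v')\le\delta_*$ force $v'$ into the interior of $V'$. Put $\gamma=1/(1+A')$ and normalize $|y|_\delta=\delta$. Equation \eqref{eq:id} with $t=\pm1$ and $\xi=\xi_{v\pm y}$, together with \eqref{eq:dilate}, gives
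\[
\phi(\pm1)\le\max\{\delta,s_\xi(v)\}-s_\xi(v)\le\delta .
\]
Let $\nu>0$ satisfy $\nu\delta\le\delta_*$. Put $t=\nu^\gamma$ if $\nu\ge1$, and $t=\nu^{1-\gamma}$ if $\nu\le1$. Integrating \eqref{eq:ode} gives $\phi(\pm t)\le\nu\delta$; by the choice of $\delta_*$, the segment does not leave $V'$. Since $s_\xi(v\pm ty)\ge0$, \eqref{eq:id} yields $|y|_{\nu\delta}\le2\nu\delta/t$. Thus
\[
|y|_{\delta/\mu}\le2\mu^{-\gamma}|y|_\delta,\qquad\text{and}\qquad|y|_{\mu\delta}\le2\mu^{1-\gamma}|y|_\delta\quad\text{if }\mu\delta\le\delta_* .
\]
If $\mu\delta>\delta_*$, then $|y|_{\mu\delta}\le C|y|_{\delta_*}\le C\mu^{1-\gamma}|y|_\delta$ by \eqref{eq:dilate}, because $s_\xi(v)$ is bounded. The remaining claims of (b) and (c) follow.

(d) The inclusion follows from (a), and the comparison of the norms then follows from (b). The last bound follows from (a) and $\br{u_{v'}-u_v}_\xi=s_\xi(v')-s_\xi(v)$.
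\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
On level $j$, take a maximal family of directions $v_Q\in V$ whose caps $K(v_Q,\delta_j)$ are disjoint. Their projections are disjoint too: if two caps contained covectors with the same $\xi'$, the one with the larger $\xi_0$ would lie in both. By \eqref{eq:dilate} the projected volumes are bounded below, so the family is finite.

By maximality and Lemma \ref{lem:caps}(a), every $v\in V$ has a node $P$ of level $j$ with $D(v_P,v)\le C\delta_j$. Choose the parent of a node $Q$ of level $j+1$ in this way, with $v=v_Q$.

For (i), choose $Q_m$ in this way for $v$, and take its ancestors. Then
\[
D(v_{Q_j},v)\le C\big(\delta_j+D(v_{Q_{j+1}},v)\big),
\]
and (i) follows by descending induction when $\lambda$ is large.

The four inequalities in (ii) follow from Lemma \ref{lem:caps}(b)--(d). The caps of the children lie in $K(v_P,C\delta_j)$, so $\sum_Q\omega_Q\le C\omega_P$. Also $\omega_P\le C\lambda^k\omega_Q$, which bounds the number of children.

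For (iii), say that two children conflict if their caps of depth $R_2\delta_{j+1}$ meet. If $Q'$ conflicts with $Q$, then $K(v_{Q'},\delta_{j+1})\subset K(v_Q,CR_2\delta_{j+1})$, and the same holds with $Q$ and $Q'$ exchanged. Comparing projected volumes shows that $Q$ has fewer than $\chi_0=\lceil(CR_2)^{2k}\rceil$ conflicts. Color the children greedily with $\chi_0$ colors.

For large $\lambda$, each child has $\omega_Q\le\omega_P/\chi_0$. Split each color class into parts of total weight at most $2\omega_P/\chi_0$, all but one of which have weight at least $\omega_P/\chi_0$. There are at most $\chi=\lceil(1+C)\chi_0\rceil$ parts in total. These are the required colors.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bf}]
The Beck--Fiala theorem states that a finite set system in which each element lies in at most $b$ sets has a two-coloring with imbalance at most $2b-1$ on every set. By compactness, this extends to families of finite subsets of a countable set. Each half of a set $X$ then has at most $|X|/2+b$ elements. Repeating inside each half, $\log_2M$ times in all, gives at most $|X|/M+2b$ elements of each label.
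\end{proof}

\end{document}
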